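# Infinite-Horizon Safety for POMDPs with Neural Perception Mechanisms under Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety guarantee for an agent that acts on the output of a neural classifier should not expire with time. We study the optimal probability of staying safe forever in neuro-symbolic POMDPs (NS-POMDPs), with piecewise Lipschitz dynamics and bounded disturbances whose distribution is chosen at each step by a fully informed adversary.

Suppose that the disturbance density must lie between $\lambda$ and $\Lambda$ times the uniform density, where $0\le\lambda\le1\le\Lambda\le\infty$. We prove a dichotomy. If $\lambda>0$, then for all but countably many disturbance sizes the optimal safety probability can be computed to any precision, together with a certified finite-state strategy. No stability, mixing or observability assumption is needed. If $\lambda=0$ and $\Lambda>1$, then no algorithm distinguishes value at most $\varepsilon$ from value at least $1-\varepsilon$, even on a whole interval of sizes and with a two-class ReLU classifier in the plane. The exceptional sizes in the first result cannot be removed. We also obtain the corresponding dichotomy for finite robust POMDPs.

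**Keywords:** neuro-symbolic systems, continuous-state POMDPs, neural perception, safety, robust POMDPs, computability

## 1. Introduction

Vehicles and aircraft increasingly take decisions based on neural networks that classify their surroundings. Yan et al. [1] model such systems as *neuro-symbolic POMDPs*, in which an agent with finitely many local states sees a continuous environment only through a classifier. They solve these models for discounted rewards and name the undiscounted case as a later goal. For safety this is the case that matters, since discounting assigns almost no cost to a collision that is certain but late.

There are two obstacles. Piecewise affine dynamics simulate Turing machines [2], and partial observation makes most quantitative infinite-horizon questions undecidable even with finitely many states [3]. For fully observed systems, the usual remedy for the first obstacle is to allow small disturbances [4, 5, 6].

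In this paper, we determine when that remedy works under neural perception. At each step the environment is displaced by at most $r$, and an adversary, called *nature*, chooses the distribution of the displacement. Worst-case disturbances do not make the problem solvable. However, if nature must use a uniformly random displacement with some probability $\lambda>0$, however small, then optimal safety is computable for all but countably many $r$.

The main difficulty is a circularity. A finer abstraction detects rarer failures, which require a longer horizon to observe, and a longer horizon requires a finer abstraction. We break it by associating with each accuracy a *finite* set of critical disturbance sizes. Away from these sizes, any behaviour that is nearly safe for slightly smaller disturbances resembles one that is completely safe for slightly larger disturbances. A single random displacement then moves the true state from the first behaviour to the second.

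**Contributions.**

1. We prove that, away from finitely many sizes, an explicit finite horizon determines the infinite-horizon safety value to a given accuracy, and finite-state strategies are near-optimal (Theorem 1).
2. We derive a synthesis algorithm with certified lower and upper bounds (Theorem 2).
3. We prove that approximation is impossible, and that finite-state strategies do not suffice, as soon as nature can rule out some disturbances (Theorem 3). For finite robust POMDPs, safety is approximable under graph-preserving uncertainty but not in general (Corollary 1).
4. We show that exceptional sizes are unavoidable (Theorem 4).

**Structure of the paper.** Sections 2 and 3 give the background and the model. Section 4 constructs the bounds and proves their convergence, and Section 5 gives the algorithm. Section 6 contains the impossibility results. Related work and conclusions follow in Sections 7 and 8. Proofs not given in the text are in the appendices.

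## 2. Background

**Notation.** Distances in $\mathbb R^d$ use the maximum norm, and $B(y,r)$ is the closed ball. We write $C=[-1,1]^d$, and $\mathfrak u$ for the uniform distribution on $C$.

**NS-POMDPs.** Following [1], an NS-POMDP has finite sets $\mathit{Loc}$, $\mathit{Per}$ and $\mathit{Act}$ of local states, percepts and actions. The agent states are $S_A=\mathit{Loc}\times\mathit{Per}$. The agent has nonempty sets of available actions $\Delta_A(s_A)$, a perception function $\mathit{obs}_A(\mathit{loc},x)\in\mathit{Per}$, and transition distributions $\delta_A(s_A,a)$ over $\mathit{Loc}$. Under action $a$, the environment moves from $x\in\mathbb R^d$ to $\delta_E^i(x,a)$ with probability $\mu_i>0$, for finitely many $i$. A belief is *particle-based* if it has finite support, and *region-based* if it is a finite mixture of uniform distributions on polytopes.

**Computability.** A real input is given by an oracle for its rational approximations. A function is *lower* (*upper*) *semicomputable* if one can compute rational lower (upper) bounds converging to its value. Such a function is lower (upper) semicontinuous.

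**Counter machines.** A two-counter machine is a finite graph with distinct start and halting nodes. Each non-halting node has either one outgoing edge, labelled $\mathrm{inc}_i$, or two, labelled $\mathrm{dec}_i$ and $\mathrm{zero}_i$, where $i\in\{1,2\}$. For a path $e_1e_2\ldots$ from the start, let $c_i(t)$ be the number of $\mathrm{inc}_i$ edges minus the number of $\mathrm{dec}_i$ edges among the first $t$.

The path is *correct* if the counters stay nonnegative and $c_i(t)=0$ whenever $e_t$ is labelled $\mathrm{zero}_i$. Thus its first error, if any, is a $\mathrm{zero}_i$ edge with $c_i(t)\ge1$ or a $\mathrm{dec}_i$ edge with $c_i(t)=-1$. The machine *halts* if a correct path reaches the halting node. Halting is undecidable [9].

## 3. Disturbed NS-POMDPs

**Definition 1 (Disturbed semantics).** Fix an NS-POMDP, a safe set, an initial local state, an initial belief $b^{\mathit{init}}$, a *size* $r\in(0,1)$, and a nonempty set $\mathcal D$ of probability measures on $C$. The initial *centre* $y_0$ has distribution $b^{\mathit{init}}$. At step $t=0,1,\ldots$:

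1. Nature chooses $q_t\in\mathcal D$. The environment state is $x_t=y_t+rw_t$, where $w_t\sim q_t$.
2. If $x_t$ is unsafe, the play *fails*. Otherwise the agent perceives $\mathit{per}_t=\mathit{obs}_A(\mathit{loc}_t,x_t)$ and chooses an available action $a_t$.
3. The next local state is drawn from $\delta_A$. Independently, $y_{t+1}=\delta_E^i(x_t,a_t)$ with probability $\mu_i$.

**Strategies and values.** A *history* of depth $t$ is a sequence $g=\mathit{loc}_0\,\mathit{per}_0\,a_0\cdots\mathit{loc}_t$. An agent strategy $\sigma$ chooses an action, possibly at random, from the history and the current percept. A *finite-state strategy* is a lottery over finitely many deterministic finite-state controllers.

A strategy $\nu$ of nature is a Borel function of the entire past, including the centres and environment states. Nature may also draw one of finitely many such strategies at the start. This draw counts as part of the past, and allowing it changes no infimum. The *safety value* is
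$$V(r)=\sup_\sigma\inf_\nu P^{\sigma,\nu}(\text{the play never fails}).$$

**Disturbance classes.** We call $\mathcal D$ *$\lambda$-diffuse*, for $\lambda>0$, if $q\ge\lambda\mathfrak u$ for all $q\in\mathcal D$. Our main examples are
$$\mathcal D(\lambda,\Lambda)=\{q:\lambda\mathfrak u\le q\le\Lambda\mathfrak u\},\qquad 0\le\lambda\le1\le\Lambda\le\infty,$$
where finite parameters are rational and $\Lambda=\infty$ means that there is no upper constraint. So $\mathcal D(1,1)$ is uniform noise and $\mathcal D(0,\infty)$ is worst-case noise.

**Assumption 1 (Pieces).** We are given a rational cube $K$ and finitely many compact convex rational polytopes, called *pieces*, with nonempty disjoint interiors and union $K+C$.

- Each piece is marked safe or unsafe.
- A safe piece $\phi$ has percepts $\mathit{per}(\mathit{loc},\phi)$ and computable $L$-Lipschitz maps $f_\phi^{a,i}:\phi\to K$, for a given integer $L$.
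- A Borel rule assigns each point of $K+C$ to a piece containing it. That piece determines the point's safety, percepts and successors.
- All probabilities are rational, and $b^{\mathit{init}}$ is a particle-based or region-based belief on $K$ with rational data.

ReLU classifiers with rational weights have such polyhedral preimages, with boundary points assigned to an adjacent region as in [1]. The dynamics may be nonlinear, unstable and discontinuous.

**Example 1.** Take $d=1$, one action, dynamics $x\mapsto x/2$, safe set $[-\frac12,\frac12]$ and $y_0=0$. For diffuse disturbances, $V(r)=1$ if $r\le\frac14$ and $V(r)=0$ otherwise. As $r$ decreases to $\frac14$, the earliest possible failure becomes arbitrarily late. Hence no single horizon approximates $V(r)$ for all $r$.

## 4. Finite-Horizon Bounds

### 4.1. Lower and Upper Bound Representations

**Upper bound.** Let $V_{ub}^T(r)$ be the value of the objective "no failure in the first $T$ steps". Clearly $V(r)\le V_{ub}^T(r)$.

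For the lower bound we need controllers that never fail. We describe them using a nondeterministic version of the dynamics.

**Definition 2 (Runs).** Let $\sigma$ be deterministic, let $g$ be a history ending in $\mathit{loc}$, and let $y\in K$. A *run* from $(g,y)$ selects a piece $\phi$ and a point $x\in\phi$. If $\phi$ is unsafe, the run fails. Otherwise put $\mathit{per}=\mathit{per}(\mathit{loc},\phi)$ and $a=\sigma(g,\mathit{per})$. The run selects an index $i$ and a successor $\mathit{loc}'$ of positive probability, and continues from $(g\,\mathit{per}\,a\,\mathit{loc}',f_\phi^{a,i}(x))$.

It is an *$s$-run* if every selected point is within $s$ of the current centre. The pair $(g,y)$ is *$s$-safe* for $\sigma$ if no $s$-run from it fails.

A play with disturbance size $r$ is almost surely an $r$-run.

**Shields.** Fix a rational mesh $h\in(0,1)$ and put $\eta=(L+4)h$. Choose finite rational sets $G\subseteq K$ and $G_\phi\subseteq\phi$ that come within $h$ of every point of $K$ and of $\phi$, respectively. For safe $\phi$ and $z\in G_\phi$, compute a point $[\phi,z,a,i]\in G$ within $2h$ of $f_\phi^{a,i}(z)$. For $Y\subseteq K$, obtain $[Y]\subseteq G$ by rounding each point of $Y$ to a nearest point of $G$.

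A *position* is a pair $(\mathit{loc},U)$ with $U\subseteq G$. There are $m=|\mathit{Loc}|\,2^{|G|}$ positions. Given $s\ge0$, we say that $U$ *exposes* $(\phi,z)$ if $z\in G_\phi$ and $\mathrm{dist}(z,U)\le s$. The successors of $(\mathit{loc},U)$ under $(\mathit{per},a)$ are the positions $(\mathit{loc}',U')$ such that $\mathit{loc}'$ has positive probability and
$$U'=\{[\phi,z,a,i]:\ U\text{ exposes }(\phi,z),\ \phi\text{ safe},\ \mathit{per}(\mathit{loc},\phi)=\mathit{per},\ i\text{ arbitrary}\}.$$

Let $W_{h,s}$ be the largest set of positions that expose no unsafe piece and have, for every percept, an available action with all successors in $W_{h,s}$. It is computable for rational $s$. Fixing such actions gives a finite-state controller for each position in $W_{h,s}$, which we call its *shield*. This is the subset construction for games of imperfect information [10], applied to a grid.

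**Lemma 1 (Shields).**

*(a) Under the shield of $(\mathit{loc},U)\in W_{h,s}$, a run cannot fail if its first point is within $s-h$ of $U$ and every later point is within $s-\eta$ of its centre.*

*(b) Suppose that, for some deterministic strategy from $\mathit{loc}$, no $(s+\eta)$-run from a centre in $Y$ fails within $m$ steps. Then $(\mathit{loc},[Y])\in W_{h,s}$.*

**Lower bound.** A *plan* is a deterministic strategy on a finite tree of histories. A *switching plan* also labels each leaf with a position $(\mathit{loc},U)\in W_{h,s}$, where $\mathit{loc}$ is the local state at that leaf. It *succeeds* if the play reaches a leaf without failing and the next environment state is within $s-h$ of $U$.

Let $V_{lb}^{h,s,T}(r)$ be the largest success probability guaranteed by a lottery over switching plans of depth at most $T$. If $s\ge r+\eta$, then by Lemma 1(a) a successful play stays safe forever when the shield takes over. Therefore
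$$V_{lb}^{h,s,T}(r)\le V(r)\le V_{ub}^T(r),\tag{1}$$
and the lower bound is guaranteed by a finite-state strategy.

### 4.2. Critical Sizes

Fix $\varepsilon,r_0\in(0,1)$ and $\lambda>0$. Partition $K$ into $n$ boxes, called *cells*, of diameter at most $2\varepsilon r_0/d$. Put
$$k=\lceil\lambda^{-1}\ln(1/\varepsilon)\rceil,\qquad N=k|S_A|^k.$$
A plan has at most $N$ histories of depth less than $k$. None of these choices depends on the mesh $h$.

**Definition 3 (Patterns).** A *pattern* consists of a plan for the first $k$ steps from some local state, and a set $\mathcal H$ of pairs $(g,Z)$. Here $g$ is a history of the plan of depth less than $k$, and $Z$ is a cell.

The pattern is *$s$-realisable* if there are points $y_{g,Z}\in Z$, for $(g,Z)\in\mathcal H$, and one deterministic strategy extending the plan for which all pairs $(g,y_{g,Z})$ are $s$-safe. Its *critical size* is the supremum of these $s$, or $0$ if there are none.

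Realisability is preserved when $s$ decreases. Let $\mathrm{Crit}$ consist of $0$ and all finite critical sizes. Counting patterns gives
$$|\mathrm{Crit}|\le1+|\mathit{Loc}|\big(|\mathit{Act}|^{|\mathit{Per}|}\,2^n\big)^N.\tag{2}$$

### 4.3. Convergence of the Bounds

Let $D$ be the diameter of $K+C$, let $v_0$ be the least volume of a piece, and let $p_0$ be the least positive product $\delta_A(s_A,a)(\mathit{loc}')\mu_i$. Define
$$p=\lambda p_0v_0\Big(\frac h{2D}\Big)^d,\qquad \theta=\frac{\varepsilon p^{k+m}}{nN},\qquad T=(k+m)\Big\lceil\frac{\ln(1/\varepsilon)}{\theta}\Big\rceil.\tag{3}$$
Throughout this subsection, $\mathcal D$ is $\lambda$-diffuse and
$$r\in[r_0,1),\qquad \mathrm{dist}(r,\mathrm{Crit})>3\eta,\qquad r+\eta\le s\le r+2\eta.\tag{4}$$

**Lemma 2 (Following a run).** *Suppose that an $(r-\eta)$-run of $\sigma$ from $(g,y)$ fails within $M$ steps. Then, against any $\nu$ and after any past ending in $(g,y)$, the play fails within $M$ steps with probability at least $p^M$.*

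The next lemma is the central step. It turns a small risk over a bounded horizon into a small risk over the infinite horizon.

**Lemma 3 (Switching).** *Fix $\nu$ and a deterministic $\sigma$. Condition on an event of positive probability of the form "history $g_0$ is reached without failure". Suppose that the probability of failing in the next $k+m$ steps is less than $\theta$. Then the plan that follows $\sigma$ for $k$ further steps has a labelling by positions of $W_{h,s}$ that succeeds with probability at least $1-4\varepsilon$.*

**Theorem 1 (Convergence).** *For every $\lambda$-diffuse $\mathcal D$ and every initial belief, (3) and (4) imply*
$$V_{ub}^T(r)-V_{lb}^{h,s,T}(r)\le5\varepsilon.$$
*In particular, for all but countably many $r$, finite-state strategies come arbitrarily close to $V(r)$.*

**Remark 1.** If $3\eta\le\gamma/(2|\mathrm{Crit}|)$, then (4) excludes a subset of $[r_0,1)$ of measure at most $\gamma$. For a fixed model, $\lambda$ and $r_0$, one can therefore take $T$ triply exponential in a polynomial of $1/\varepsilon$ and $\log(1/\gamma)$.

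The theorem also justifies discounting. If $\tau$ is the failure time and $1-\varepsilon/T\le\beta<1$, the value of the payoff $1-\beta^\tau$ lies between $V(r)$ and $V_{ub}^T(r)+\varepsilon\le V(r)+6\varepsilon$.

## 5. Strategy Synthesis

The algorithm does not need to know the critical sizes. It improves both sides of (1) until they are close. In either finite-horizon game, call the worst-case payoff of a lottery over plans its *guarantee*. The guarantee is $1$-Lipschitz in the lottery for the $\ell^1$ norm.

**Lemma 4 (Finite-horizon evaluation).** *Let $\mathcal D=\mathcal D(\lambda,\Lambda)$. Given $r$ and a rational lottery in either game, with rational $s>h$ in the lower-bound game, one can compute sequences of lower and upper bounds on its guarantee. Both converge to the guarantee for every $r$ if $\Lambda<\infty$, and for all but countably many $r$ if $\Lambda=\infty$.*

**Algorithm 1 (Safety synthesis).** The input is a model, $\lambda$, $\Lambda$, $r$ and a rational $\varepsilon\in(0,1)$.

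1. Set $lb=0$ and $ub=1$, and record an arbitrary finite-state strategy. Interleave all the computations in steps 2 and 3.
2. For all $h$ and $T$, all rational $s>r+\eta$, and all rational lotteries over switching plans, generate the lower bounds of Lemma 4. When one exceeds $lb$, update $lb$ and record the lottery with its shields.
3. For all $T$ and $j$, take a finite $(1/j)$-net of rational lotteries in the upper-bound game and generate their upper bounds. Whenever their maximum plus $1/j$ is below $ub$, update $ub$.
4. When $ub-lb\le\varepsilon$, return both bounds and the recorded strategy.

**Theorem 2 (Synthesis).** *Let $\mathcal D=\mathcal D(\lambda,\Lambda)$ with $\lambda>0$.*

1. *Algorithm 1 maintains $lb\le V(r)\le ub$, and the recorded strategy stays safe forever with probability at least $lb$ against every $\nu$.*
2. *For all $r$ outside a countable set, it terminates for every $\varepsilon$.*
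3. *If $\Lambda<\infty$, then for each $\varepsilon$ and $r_0>0$ it terminates for all but finitely many $r\in[r_0,1)$.*

*Proof.* The first claim follows from (1), Lemma 4 and the Lipschitz property of guarantees.

For the others, form $\mathrm{Crit}$ with accuracy $\varepsilon/6$. If $r\ge r_0$ and $r\notin\mathrm{Crit}$, then (4) holds for a small enough $h$ and a rational $s>r+\eta$. By Theorem 1, the two finite-horizon values differ by at most $5\varepsilon/6$. The algorithm therefore stops, provided that the sequences of Lemma 4 converge. This proves the third claim. For the second, take the union of the sets $\mathrm{Crit}$ over rational $\varepsilon$ and $r_0$, together with the exceptional sets of Lemma 4 for the countably many games and rational lotteries. ∎

## 6. Limits of Computability

### 6.1. Disturbances That Are Not Diffuse

The condition $\lambda>0$ is necessary. Together with Theorem 2, the next result covers every class $\mathcal D(\lambda,\Lambda)$, since $\mathcal D(0,1)=\mathcal D(1,1)$.

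We start from finite *one-sided games*. At each step nature, which knows the entire past, chooses a public letter and a secret symbol. The agent sees the letter and chooses an action, and a hidden state is updated at random. A public state, updated deterministically from letters and actions, determines which letters and actions are available. The agent may randomise, has perfect recall, and wants to avoid a hidden state *lost*.

**Lemma 5 (One-sided games).** *From a two-counter machine and a rational $\varepsilon\in(0,\frac12)$, one can compute a finite one-sided game whose value is at least $1-\varepsilon$ if the machine does not halt, and at most $\varepsilon$ if it halts.*

In this game the agent only decides when and how to end a round. Secret bets by nature impose linear inequalities on the probabilities of these decisions. The inequalities leave the agent with a debt. It can repay the debt by pointing out an error in a computation recited by nature, or by waiting for a time limit that nature can make arbitrarily long. A correct halting computation leaves it neither option.

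**Theorem 3 (Inapproximability).** *Let $\mathcal D=\mathcal D(0,\Lambda)$ with $\Lambda>1$, and let $\varepsilon\in(0,\frac12)$ be rational. From a two-counter machine one can compute an NS-POMDP in $\mathbb R^2$, with piecewise constant dynamics and a two-class ReLU classifier, such that for all $r\in(0,\frac14]$:*

- *$V(r)\ge1-\varepsilon$ if the machine does not halt;*
- *$V(r)\le\varepsilon$ if it halts.*

*For some machine that does not halt, no finite-state strategy guarantees more than $\varepsilon$.*

A terminating computation reads only finitely many approximations of $r$. So a sound procedure that terminated for even one $r<\frac14$ on each model would decide halting, by a search over those approximations. In the construction, disturbances affect only the percept. The theorem therefore also applies to adversarial perturbations of the classifier's input.

A finite *robust POMDP* has a rational polytope of successor distributions for each state and action, from which a fully informed nature chooses at each step. It is *graph-preserving* if the distributions in each polytope have the same support.

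**Corollary 1 (Robust POMDPs).** *The safety value of finite robust POMDPs cannot be approximated within any fixed error below $\frac12$. For graph-preserving ones it can be computed to any precision.*

### 6.2. Exceptional Sizes

**Theorem 4 (Prescribed sizes).** *From a two-counter machine one can compute an NS-POMDP in $\mathbb R^5$, with one action, one percept and piecewise affine dynamics, such that for every diffuse $\mathcal D$ we have $V(\frac14)=0$ if the machine halts and $V(\frac14)=1$ otherwise.*

**Remark 2.** Theorem 2 has no analogue for maximising the probability of reaching a target. Placing the states of a probabilistic automaton at integer points, with locally constant dynamics, makes small disturbances irrelevant. The inapproximability result of [3] then applies for every $r\le\frac14$.

## 7. Related Work

NS-POMDPs and their extension to games have been solved for discounted rewards [1, 15]. Methods for the safety of continuous-state POMDPs based on dynamic programming or barrier functions give finite-horizon guarantees [16, 17]. For fully observed continuous models, infinite-horizon error bounds are known under contraction or absorption assumptions [18, 19].

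The closest positive result is due to Bertrand et al. [7], who show that the safety value of a finite POMDP can be approximated. They use decisiveness [12]: a play eventually fails or reaches a situation from which failure can be avoided. The block argument for Theorem 1 follows this idea. Shields based on belief supports are standard [10, 11]. Lemma 1 is a partial-observation form of the robust completeness arguments of Fränzle [4] and Liu [5], which Meng and Liu [6] developed for fully observed stochastic systems. The new ingredients are the patterns, their critical sizes and Lemma 3. To our knowledge, Theorem 2 is the first convergent synthesis procedure for infinite-horizon safety in continuous-state POMDPs without stability, mixing or observability assumptions.

Latha et al. [8] relate robust POMDPs to partially observable games. In their classification, qualitative safety is EXPTIME-complete and the exact threshold problem is undecidable. The latter already holds without an adversary, so it does not settle approximation. Our reduction uses restarts to amplify very small probabilities, a technique of Freivalds [13] and Condon and Lipton [14]. It stores the counters in the agent's own action probabilities, which makes it valid against a randomising agent while nature sees every coin toss.

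## 8. Conclusions

Optimal infinite-horizon safety under neural perception is computable, for all but countably many disturbance sizes, when disturbances have a uniformly random component. Without that component it is not even approximable. Thus treating uncertain percepts as adversarial, although sound, can turn a solvable synthesis problem into an unsolvable one.

These results concern computability. The horizon in (3) is far too large for direct use, and we have not implemented Algorithm 1. Natural next steps are to combine its bounds with the point-based search of [1], and to allow disturbances that act on only some coordinates.

## Appendix A. Proofs from Section 4

**Proof of Lemma 1.** (a) We show by induction that the current point $x$ is within $s-h$ of the shield's current set $U$. Suppose this holds, and let $\phi$ be the selected piece. Choose $z\in G_\phi$ within $h$ of $x$. Then $U$ exposes $(\phi,z)$, so $\phi$ is safe. The next centre $f_\phi^{a,i}(x)$ is within $(L+2)h$ of $[\phi,z,a,i]\in U'$. The next point is therefore within $(L+2)h+s-\eta\le s-h$ of $U'$.

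(b) Let $W^1$ be the set of positions that expose no unsafe piece. Let $W^{j+1}$ consist of those positions in $W^1$ that have, for every percept, an action with all successors in $W^j$. These sets decrease and contain the positions with $U=\varnothing$. Hence $W^m=W_{h,s}$.

Suppose that $(\mathit{loc},[Y])\notin W^m$. Against any deterministic strategy, some sequence of percepts and local states then leads through sets $U_0=[Y],U_1,\ldots,U_j$, with $j<m$, such that $U_j$ exposes an unsafe piece. Tracing backwards gives $u_t\in U_t$ and $z_t\in G_{\phi_t}$ such that $\phi_j$ is unsafe and
$$\|z_t-u_t\|\le s\quad(t\le j),\qquad u_{t+1}=[\phi_t,z_t,a_t,i_t]\quad(t<j).$$
Start a run at a centre in $Y$ that rounds to $u_0$, and select the points $z_t\in\phi_t$. Its centre at step $t$ is within $2h$ of $u_t$. It is therefore an $(s+\eta)$-run that fails within $m$ steps. ∎

**Proof of Lemma 2.** Let the run have centres $\bar y_t$ and points $\bar x_t\in\phi_t$. Suppose the play has the same history as the run so far, and $\|y_t-\bar y_t\|\le Lh$. This holds initially. Then $B(\bar x_t,h)\subseteq B(y_t,r)$, because $h+(r-\eta)+Lh\le r$.

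By convexity, $\phi_t\cap B(\bar x_t,h)$ contains $\bar x_t+(h/D)(\phi_t-\bar x_t)$, which has volume at least $v_0(h/D)^d$. Since $q_t\ge\lambda\mathfrak u$ and $r<1$, the state $x_t$ lies in $\mathrm{int}(\phi_t)\cap B(\bar x_t,h)$ with probability at least $\lambda v_0(h/2D)^d$.

If $\phi_t$ is unsafe, the play then fails. Otherwise it has the run's percept and action, and it takes the run's index and local state with probability at least $p_0$. In that case the hypothesis holds at step $t+1$. Multiplying over the steps proves the claim. ∎

**Proof of Lemma 3.** Measure time and histories from $g_0$, and condition all probabilities as in the statement. Let $\pi$ be the plan given by the next $k$ steps of $\sigma$. Let $\mathcal H$ consist of the pairs $(g,Z)$, with $g$ of depth less than $k$, such that the play reaches $g$ without failure and with its centre in $Z$ with probability at least $\varepsilon/(nN)$.

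*Step 1: the pattern $(\pi,\mathcal H)$ is $(r-3\eta)$-realisable.* Note that $r>3\eta$, because $0\in\mathrm{Crit}$. Each $(g,Z)\in\mathcal H$ has a point $y_{g,Z}\in Z$ such that no $(r-\eta)$-run of $\sigma$ from $(g,y_{g,Z})$ fails before time $k+m$. Otherwise Lemma 2 would give failure probability at least $\varepsilon p^{k+m}/(nN)=\theta$.

For a leaf $\ell$ of $\pi$, let $Y_\ell$ be the set of centres with which $(r-\eta)$-runs from the pairs $(g,y_{g,Z})$ reach $\ell$. No $(r-\eta)$-run from $\ell$ with centre in $Y_\ell$ fails within $m$ steps. By Lemma 1(b),
$$(\mathit{loc}_\ell,[Y_\ell])\in W_{h,r-2\eta}.$$
Extend $\pi$ by these shields. An $(r-3\eta)$-run from $Y_\ell$ has its first point within $r-3\eta+h\le r-2\eta-h$ of $[Y_\ell]$, so by Lemma 1(a) it never fails. Hence every pair $(g,y_{g,Z})$ is $(r-3\eta)$-safe for the extension.

*Step 2: choice of the labels.* By Step 1, the critical size of the pattern is at least $r-3\eta$. By (4), it must exceed $r+3\eta$. So there are points $y'_{g,Z}\in Z$ and an extension of the same plan $\pi$ for which all pairs $(g,y'_{g,Z})$ are $(r+3\eta)$-safe.

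Let $Y'_\ell$ be the set of centres with which $(r+3\eta)$-runs from these pairs reach $\ell$. Since $s+\eta\le r+3\eta$, Lemma 1(b) gives $(\mathit{loc}_\ell,[Y'_\ell])\in W_{h,s}$. Label $\ell$ with this position.

*Step 3: probability of success.* Call the play *captured* if, at some time $t<k$, it has reached a history $g$ without failure and $x_t\in B(y'_{g,Z},r)$ for some $(g,Z)\in\mathcal H$. From that time on, it is also an $r$-run from $(g,y'_{g,Z})$. It therefore reaches a leaf $\ell$ without failing, with $y_k\in Y'_\ell$. Then $\mathrm{dist}(x_k,[Y'_\ell])\le r+h\le s-h$, so a captured play succeeds.

Generate each $w_t$ by first tossing a coin with heads probability $\lambda$. On heads draw from $\mathfrak u$, and on tails draw from $(q_t-\lambda\mathfrak u)/(1-\lambda)$. This does not change the law of the play. If the play is not captured, one of the following occurs in the first $k$ steps.

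- No coin shows heads. This has probability $(1-\lambda)^k\le\varepsilon$.
- The play fails. This has probability less than $\theta\le\varepsilon$.
- Before failing, the play visits a pair $(g,Z)\notin\mathcal H$. This has probability at most $nN\cdot\varepsilon/(nN)=\varepsilon$.
- At the first heads the play is at a pair $(g,Z)\in\mathcal H$, but $x_t\notin B(y'_{g,Z},r)$. Here $x_t$ is uniform on $B(y_t,r)$ and $y_t\in Z$, so this has probability at most $d\cdot\mathrm{diam}(Z)/(2r)\le\varepsilon$.

Thus the play is captured with probability at least $1-4\varepsilon$. ∎

**Proof of Theorem 1.** Fix $\nu$. Some deterministic $\sigma$ survives $T$ steps against $\nu$ with probability at least $V_{ub}^T(r)$. Divide these steps into blocks of length $k+m$. Call a history at the start of a block *quiet* if it satisfies the hypothesis of Lemma 3.

At a history that is not quiet, the conditional probability of surviving the block is at most $1-\theta$. So the probability of surviving all blocks without meeting a quiet history is at most $(1-\theta)^{T/(k+m)}\le\varepsilon$. Follow $\sigma$ until the first quiet history, then apply Lemma 3. If there is none, stop at depth $T$ with $U=\varnothing$. This switching plan succeeds against $\nu$ with probability at least
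$$c:=V_{ub}^T(r)-5\varepsilon.$$

It remains to remove the dependence on $\nu$. There are finitely many switching plans of depth at most $T$, and each $\nu$ gives a vector of success probabilities indexed by them. These vectors form a convex set, because nature may mix strategies. We have shown that this set is disjoint from the open orthant in which all coordinates are less than $c$. A separating hyperplane has a nonnegative normal, which we normalise to a probability vector. This is a lottery that guarantees $c$ against every $\nu$.

For the last assertion, exclude the union of the sets $\mathrm{Crit}$ over rational $\varepsilon$ and $r_0$, and use (1). ∎

## Appendix B. Proofs from Section 5

**Proof of Lemma 4.** In the lower-bound game, refine the pieces so that each closed set $\{x\in K+C:\mathrm{dist}(x,U)\le s-h\}$ is a union of pieces. Let $c_{g,\phi}$ be the total weight of the plans that have $g$ as a leaf and whose success set at $g$ contains $\phi$. In the upper-bound game, all leaves have depth $T$ and their success set is $K+C$.

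For $g$ ending in $\mathit{loc}$ and $x\in\phi$, consider the recursion
$$F_{g,\phi}(x)=c_{g,\phi}+\sum_{a,\mathit{loc}',i}\delta_A((\mathit{loc},\mathit{per}),a)(\mathit{loc}')\,\mu_i\,J_{g\,\mathit{per}\,a\,\mathit{loc}'}\big(f_\phi^{a,i}(x)\big).\tag{5}$$
Here $\mathit{per}=\mathit{per}(\mathit{loc},\phi)$, the sum is omitted if $\phi$ is unsafe, and $J=0$ beyond depth $T$. Let $F_g$ equal $F_{g,\phi}$ on the interior of each $\phi$. The weights of the plans enter only through the constants $c_{g,\phi}$. With each definition of $J_g$ below, all these functions take values in $[0,1]$.

*Case $\Lambda<\infty$.* Boundaries have probability zero. By backward induction the guarantee is $\int J_{\mathit{loc}_0}\,db^{\mathit{init}}$, where
$$J_g(y)=\inf_{q\in\mathcal D}\int F\,dq=\max_{\zeta\in[0,1]}\Big\{\zeta+\int\big[\lambda(F-\zeta)^+-\Lambda(\zeta-F)^+\big]\,d\mathfrak u\Big\}$$
and $F(w)=F_g(y+rw)$. To verify the second equality, note that each term in the maximum is a lower bound on $\int F\,dq$. For a suitable quantile $\zeta$, it is attained by the density equal to $\Lambda$ on $\{F<\zeta\}$, to $\lambda$ on $\{F>\zeta\}$, and to an intermediate constant on $\{F=\zeta\}$.

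By induction the integrand is bounded, and is continuous and computable on each piece. Its average over $B(y,r)$ is thus a computable function of $(y,r,\zeta)$. Hence $J_g$ is continuous and computable, and so the guarantee is computable.

*Case $\Lambda=\infty$.* Now $\mathcal D$ consists of all measures $\lambda\mathfrak u+(1-\lambda)q'$. For $r\le R<1$, combine (5) with each of the following rules, writing $\mathrm{avg}$ for the uniform average:
$$J_g^-(y)=\lambda\operatorname*{avg}_{B(y,r)}F_g^-+(1-\lambda)\min\{F^-_{g,\phi}(x):\ \phi\text{ a piece},\ x\in\phi,\ \|x-y\|\le r\},$$
$$J_g^+(y)=\lambda\operatorname*{avg}_{B(y,r)}F_g^++(1-\lambda)\inf\{F^+_{g,\phi}(x):\ \phi\text{ a piece},\ x\in\mathrm{int}\,\phi,\ \|x-y\|<R\}.$$
Integrating at the root against $b^{\mathit{init}}$ gives numbers $v^-(r)$ and $v^+(r,R)$.

Both kinds of semicomputability are preserved by (5) and by averaging. Minimising over a compact set preserves lower semicomputability. The infimum over an open set preserves upper semicomputability, since it can be restricted to rational points. Thus $v^-$ is lower semicomputable and $v^+$ is upper semicomputable.

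Backward induction shows that the lottery obtains at least $v^-(r)$ against every $\nu$. Nature can hold it arbitrarily close to $\psi(r):=v^+(r,r)$ by choosing rational near-minimisers. So the guarantee lies in $[v^-(r),\psi(r)]$.

If $R>r$, each point of $\phi\cap B(y,r)$ is a limit of interior points of $\phi$ at distance less than $R$ from $y$. Since $F^+_{g,\phi}$ is upper semicontinuous, induction gives $J_g^+\le J_g^-$. Replacing the averaging radius $r$ by $R$ changes each application of the rule by at most $1-(r/R)^d\le d\ln(R/r)$. Therefore
$$\psi(R)-(T+1)d\ln(R/r)\le v^+(r,R)\le v^-(r)\le\psi(r).$$
It follows that $\psi(r)-(T+1)d\ln r$ is nonincreasing, so $\psi$ has at most countably many discontinuities. At every other $r$, letting $R\downarrow r$ gives $v^-(r)=\psi(r)$. ∎

## Appendix C. Proofs from Section 6

The parameters in this appendix are independent of those in Section 4.

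**Proof of Lemma 5.** Put $\kappa=\varepsilon^2$ and $\xi=\kappa^2/8$.

*The game.* Play proceeds in rounds. In each round nature announces, one letter at a time, a word $\star^ne_1e_2\ldots$, where $n\ge1$ and $e_1e_2\ldots$ is a path from the machine's start node. The path need not be correct, and nature may also announce $\star$ forever.

After each letter the agent either continues or ends the round with one of two actions, $\mathsf A$ and $\mathsf B$. Action $\mathsf A$ is unavailable after an increment edge. The round also ends after the agent's response to an edge that enters the halting node.

There are absorbing hidden states *won* and *lost*. A *reward* $x$ moves to *won* with probability $x$. A *penalty* $x$ moves to *lost* with probability $\varepsilon x$. If neither state has been reached when a round ends, the game returns to its initial state.

At most once per round, on announcing a $\star$, nature may secretly place one of the bets below. "Now" refers to the agent's response to that $\star$.

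| Bet | Promised next letter | Reward | Penalty |
|---|---|---|---|
| start (first $\star$ only) | any | $1$ if $\mathsf A$ now | $\xi^3$ if not $\mathsf A$ now |
| slow | $\star$ | $1$ if $\mathsf A$ at the next $\star$ | $\xi$ if $\mathsf A$ now |
| fast | $\star$ | $\xi^3$ if $\mathsf B$ now | $1$ if $\mathsf B$ at the next $\star$ |
| debt | an edge | $\xi^{t+1}$ if $\mathsf A$ or $\mathsf B$ at $e_t$ | $1$ if $\mathsf A$ now |
| clock | an edge | $1$ if $\mathsf B$ now | $\xi^{3t}$ if $\mathsf B$ at $e_t$ |
| $\mathrm{zero}_i$ | an edge | $1$ if $\mathsf A$ now | $\xi^{t+c_i(t)}$ if $\mathsf A$ at a $\mathrm{zero}_i$ edge $e_t$ |
| $\mathrm{dec}_i$ | an edge | $1$ if $\mathsf A$ now | $\xi^{t-c_i(t)}$ if $\mathsf A$ at a $\mathrm{dec}_i$ edge $e_t$ |

If the next letter of the round breaks the promise, the agent receives reward $1$ at once.

The weights $\xi^t$, $\xi^{3t}$ and $\xi^{t\pm c_i(t)}$ are products of one factor per edge. Each factor lies in $\{1,\xi,\xi^2,\xi^3\}$ and depends only on the bet and the edge. We implement a factor by letting the bet survive the announcement of that edge with this probability, and cancelling it otherwise. The game therefore has finitely many states.

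*The machine does not halt.* We specify the agent's strategy in each round by the unconditional probabilities of its ending actions along each word.

- At the $k$-th $\star$, it plays $\mathsf A$ with probability $a_k=\xi^{k+2}$ and $\mathsf B$ with probability $b_k=\xi^{3k+1}$.
- After $\star^n$, let $\tau$ be the smaller of $n$ and the time of the first error. At $e_\tau$ it ends the round with probability $\xi^{n+1-\tau}$, using $\mathsf A$ if $e_\tau$ is an error and $\mathsf B$ otherwise.
- In all other cases it continues.

Each probability depends only on the letters so far, and their sum along a word is at most $\frac12$. So this defines a strategy. As the machine does not halt, a path cannot end before $e_\tau$.

We claim that in each round the expected reward is at least the expected penalty. Conditioning on earlier rounds and on nature's own randomness, we may assume that nature is deterministic. As long as the agent continues and the bet is not cancelled, nature follows one fixed word. Its letters after a cancellation produce no rewards or penalties. It is therefore enough to check each bet along a fixed word.

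A broken promise gives expected reward at least $\frac12$ and expected penalty at most $\frac12$. In the remaining cases, the expected reward (left) and expected penalty (right) compare as follows:
$$\begin{array}{ll}
\text{start:}& a_1\ge\xi^3(1-a_1),\\
\text{slow:}& a_{k+1}=\xi a_k,\\
\text{fast:}& \xi^3b_k=b_{k+1},\\
\text{debt:}& \xi^{\tau+1}\xi^{n+1-\tau}=a_n.
\end{array}$$
The clock bet has a penalty only if $\tau=n$, and its expectation is at most $\xi^{3n}\xi=b_n$. A counter bet has a penalty only at a first error of its own type, where the weight is at most $\xi^{\tau+1}$. Its expected penalty is thus at most $a_n$. This proves the claim.

Summing over rounds gives $P(\textit{lost})\le\varepsilon P(\textit{won})\le\varepsilon$.

*The machine halts.* Let $e_1\ldots e_H$ be the correct halting path, and suppose that the value is $v>\varepsilon$. Take a strategy that guarantees $v-\gamma$, and consider its first round on the words $\star^ne_1\ldots e_H$. Let $a_k,b_k$ be the unconditional probabilities of $\mathsf A,\mathsf B$ at the $k$-th $\star$, and let $a_{n,t},b_{n,t}$ be those at $e_t$ after $\star^n$. They do not depend on the secret bet.

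Let a bet along one of these words have expected reward $R$ and expected penalty $Q$. The round is finite. If the game returns to its initial state, nature knows the agent's history and can hold the continuation strategy to $v+\gamma$. Hence
$$v-\gamma\le R+(1-R-\varepsilon Q)(v+\gamma),$$
which gives $R\ge\kappa Q-2\gamma$. Let $\gamma\to0$ along a sequence for which all of the countably many probabilities converge. Each bet involves finitely many of them, so the limits satisfy $R\ge\kappa Q$ for every bet.

The start, slow and fast bets give
$$a_1>0,\qquad a_{k+1}\ge\kappa\xi a_k,\qquad b_{k+1}\le\xi^3b_k/\kappa.$$
Thus every $a_n$ is positive, and $b_n/a_n\to0$ because $\xi<\kappa$.

On the correct path, each penalty weight of a counter bet is at least $\xi^t$. The four counter bets cover all edges at which $\mathsf A$ is available. Together with the clock bet, they give
$$\sum_{t=1}^H\xi^{t+1}a_{n,t}\le\frac{4\xi a_n}{\kappa},\qquad \sum_{t=1}^H\xi^{t+1}b_{n,t}\le\frac{\xi^{-2H}b_n}{\kappa}.$$
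By the debt bet, the two left-hand sides add up to at least $\kappa a_n$. Dividing by $a_n$ and letting $n\to\infty$ yields $\kappa^2\le4\xi=\kappa^2/2$, a contradiction. ∎

**Proof of Theorem 3.** We simulate the game of Lemma 5 by proposing nature's moves at random and letting nature veto them through the percept. Every secret symbol is always permitted, and one that does not name a legal bet is ignored.

*The model.* The local state holds the public state and a proposed letter. Number the pairs (hidden state, proposed secret symbol) as $1,\ldots,J$, and represent pair $j$ by the centre $(j,0)$. On the strip where the first coordinate rounds to $j$, the dynamics depend only on $j$ and the action. The strips for *lost*, and points outside all strips, are unsafe. The percept is *accept* if
$$x_2>c\min_j|x_1-j|,$$
and *reject* otherwise. This piecewise linear test is computed by a ReLU network. For every $r\le\frac14$ and $c\ge1$, acceptance is the event $w_2>c|w_1|$, which has $\mathfrak u$-measure $1/(4c)$. Choose the integer $c$ so large that the uniform distribution on the complementary event belongs to $\mathcal D(0,\Lambda)$.

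After *reject*, the only available action leaves the game state unchanged. After *accept*, the available actions are those of the game, tagged with the public state and the proposed letter. They execute one game step with the proposed move. Initially and after every step, a legal letter and a secret symbol are proposed uniformly and independently. The first letter is necessarily $\star$. All probabilities are rational, so finitely many equally likely maps $\delta_E^i$ suffice.

*The values agree.* Suppose the agent follows a game strategy on accepted steps. Any $\nu$ then induces a randomised strategy of nature in the game, which may additionally stop the game forever. Stopping cannot increase the probability of reaching *lost*. So $V(r)$ is at least the value of the game.

Conversely, nature can implement any deterministic game strategy. It excludes acceptance when the proposal differs from its intended move, and uses $\mathfrak u$ otherwise. The intended move is accepted almost surely. By symmetry, the law of the agent's observations until then depends only on the public state and the intended letter, and not on the intended secret symbol. An agent in the game can sample these observations itself after seeing the letter. Every strategy in the NS-POMDP therefore yields a game strategy with at least the same guarantee. So $V(r)$ equals the value of the game.

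*Finite-state strategies.* Against a rational finite-state strategy, nature faces a finite MDP. Its state records the centre, the local state, the memory of each controller, and the set of controllers consistent with the actions so far. Nature chooses an acceptance probability from a rational interval that does not depend on $r$, and the two endpoints suffice. Hence the guarantee is computable.

Suppose that every non-halting machine had a finite-state strategy guaranteeing more than $\varepsilon$. By continuity it would have a rational one, whereas a halting machine has none. Enumerating strategies would then semidecide non-halting, which is impossible. ∎

**Proof of Corollary 1.** The model just constructed is equivalent to a finite robust POMDP whose only uncertain quantity is the acceptance probability. As $\varepsilon$ is arbitrary, the first claim follows.

For a graph-preserving model with $n$ states, let $p$ be the least positive transition probability at a vertex of any polytope. Put $m=2^n$ and $\theta=\varepsilon p^m/n$. By the subset construction, a set of states with a common observation either has a finite-state controller that surely avoids failure, or every deterministic strategy has a failing path of length at most $m$ from one of its states.

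Fix $\nu$, a deterministic $\sigma$, and a history at which the conditional probability of failing within $m$ steps is below $\theta$. The set of states with conditional probability at least $\varepsilon/n$ must then be of the first kind. It contains the true state with probability at least $1-\varepsilon$. Using this in place of Lemma 3, the proof of Theorem 1 shows that the value for horizon $m\lceil\ln(1/\varepsilon)/\theta\rceil$ is within $2\varepsilon$ of the safety value. Nature may be restricted to vertices of the polytopes, so this finite-horizon value is the value of a finite rational matrix game and is computable. ∎

**Proof of Theorem 4.** Write states as $(x_0,u_1,v_1,u_2,v_2)$. The integer nearest to $x_0$ names a node of the machine, and a state is safe if it names a non-halting node. The initial centre is $(\text{start},\frac34,-\frac54,\frac34,-\frac54)$.

A fair coin selects an outgoing edge, or the only one if there is just one. The edge is *enabled* if all $|u_i|,|v_i|\le2$ and, in addition, $u_i\ge\frac34$ for a $\mathrm{zero}_i$ edge and $v_i\ge-\frac34$ for a $\mathrm{dec}_i$ edge. If it is not enabled, the centre is reset to the initial one. Otherwise $x_0$ is set to the target node, the pair $(u_i,v_i)$ is halved for $\mathrm{inc}_i$ and doubled for $\mathrm{dec}_i$, and $\frac14$ is then subtracted from each of the last four coordinates.

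Let $r=\frac14$. A disturbance never changes the node, and at most restores the amount subtracted. By induction along the path taken since the last reset,
$$u_i\le2^{-c_i},\qquad v_i\le-2^{-c_i}.$$
So $\mathrm{zero}_i$ is enabled only if $c_i=0$, and $\mathrm{dec}_i$ only if $c_i\ge1$. The path is always correct. If the machine does not halt, then $V(\frac14)=1$.

Suppose that it halts in $H$ steps. After each reset, with probability bounded away from zero, the coins select the correct edges and the displacements in the last four coordinates all exceed $\frac14-2^{-H-3}$. The gaps in the displayed inequalities then stay at most $\frac18$ before each edge, so the edges are enabled and the play fails. Every attempt ends within $H$ transitions. Hence failure is almost sure, and $V(\frac14)=0$. ∎
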